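# Heterogeneous Wireless Charger Placement with Polygonal Obstacles: A Tight Ratio in Time Near-Quadratic in the Number of Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Heterogeneous wireless charger Placement with Obstacles (HIPO): place and orient $N_s$ chargers of $Q$ types to maximize the utility of $N_o$ devices, among $N_h\ge1$ polygonal obstacles with at most $c$ edges each. Wang et al. obtained ratio $\frac12-\epsilon$ in time $O(N_sN_o^4N_h^2c^2\epsilon^{-2})$. We give a deterministic algorithm with ratio $1-(1-1/N_s)^{N_s}-\epsilon$ that uses $\tilde O(QN_o^2N_h^2c+N_sN_oN_hc)$ real-RAM operations, where $\tilde O$ hides logarithmic factors and a polynomial in $1/\epsilon$. If no charger can supply more than a $1/\ell$ fraction of a device's power threshold, the ratio is at least $1-\ell^\ell e^{-\ell}/\ell!-\epsilon$. For each fixed $\ell$, exceeding $1-\ell^\ell e^{-\ell}/\ell!$ by a constant is NP-hard, even with convex obstacles. Finally, we obtain ratio $1-\epsilon$ in polynomial time when $\epsilon$, $Q$ and a local cover number of the instance are fixed.

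**Index Terms**—Charger placement, Obstacles, Approximation algorithms, Inapproximability.

## 1 INTRODUCTION

Directional wireless chargers deliver power only within a limited angle and range of distances, and only along unobstructed lines of sight. Wang et al. [1] captured these effects in a model with sector ring charging areas, heterogeneous hardware and obstacles. Their problem, HIPO, asks for a *strategy*, that is, a position and an orientation, for every charger.

Their main result [1, Theorem 4.2] is a $(\frac12-\epsilon)$-approximation. Its proof lists $O(N_o^4N_h^2c^2\epsilon^{-2})$ candidate strategies per type and selects among them greedily. They note that continuous greedy [3] raises the ratio to $1-1/e-\epsilon$. Later submodular maximization algorithms are much faster, but they still take the candidate list as input.

Three challenges remain. First, a faster algorithm must search the three-dimensional space of strategies without building that list. Second, it must coordinate the budgets of the different types while having only this limited access to strategies. Third, it is unclear when the planar geometry allows a ratio above $1-1/e$.

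For the first challenge, we confine each search to a *track*: the charger moves along one curve while keeping one device in its cone. The devices relevant at any point of a track weigh at most twice the track's optimum, so small summaries of them suffice. For the second, we solve the fractional relaxation almost exactly by sweeping over the tracks a polylogarithmic number of times. For the third, we prove a hardness result and isolate a parameter that governs it. The results are as follows.

- **All instances (Theorem 4.1).** We reach ratio $1-(1-1/N_s)^{N_s}-\epsilon$ deterministically. For fixed $\epsilon$, our time bound is smaller than that of [1] by a factor of at least $N_o^2c$, up to logarithms. If each charger supplies at most $1/\ell$ of any threshold, the ratio is at least $0.729-\epsilon$ for $\ell=2$ and tends to $1-\epsilon$ as $\ell$ grows.
- **Tightness (Theorem 3.1).** For each fixed $\ell$, the worst case of this ratio over $N_s$ is optimal up to $\epsilon$ unless P = NP.
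- **An approximation scheme (Theorem 5.1).** For fixed $\epsilon$, fixed $Q$ and bounded local cover number, ratio $1-\epsilon$ is attainable in polynomial time. This covers fixed hardware with arbitrarily many obstacles, provided that each nonempty region from which a type can charge a device contains a disk of fixed radius.

## 2 RELATED WORK

**Wireless charger placement.** Dai et al. [2] treat directional chargers without obstacles, and [1] adds obstacles and heterogeneity. From [1] we take the rounding of power to geometric levels and the idea of projecting a charger backward along its axis. We know of no earlier approximation scheme or tight inapproximability bound for HIPO.

**Submodular and concave coverage.** Ratio $1-1/e-\epsilon$ under a matroid constraint is due to [3]. It is now attainable with a nearly linear number of queries [5], [6]. The constants $1-\ell^\ell e^{-\ell}/\ell!$, and their derivation by comparing Bernoulli sums, come from Barman et al. [7], [8]. Fahrbach et al. [9] accelerate that approach by smoothing. All these algorithms work on an explicit ground set. We do not claim the constants as new; our contribution is to attain them over the continuous strategy space within the stated time. Our fractional algorithm combines Frank–Wolfe steps [10] with the decreasing thresholds of [4].

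**Geometric coverage.** Bhore et al. [11] beat $1-1/e$ for set systems of linear 2-shallow cell complexity, and give an approximation scheme for bounded VC dimension and small budgets. Obstacles can destroy both properties. Shifting [12] gives approximation schemes for covering points by copies of one shape [13], where there is one budget and no accumulation of power. Approximate depth queries [14] and lazy reweighting [15] are earlier ways to avoid large arrangements. Our reduction follows the idea of encoding set systems by lines of sight [16].

## 3 PROBLEM FORMULATION

### 3.1 Network Model and Charging Model with Obstacles

Write $n=N_o$, $K=N_s$, $h=N_h+1$ and $m=N_hc+1$. The obstacles are pairwise disjoint, bounded, connected open polygons, possibly with holes. A bounded field is modeled by an obstacle surrounding it. The devices $o_1,\dots,o_n$ lie outside the obstacles, and each has a closed receiving cone with apex $o_j$. Let $V_j$ be the closed set of points $s$ for which the segment $so_j$ meets no obstacle.

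There are $N_s^q\ge1$ chargers of type $q$. This type has an angle $\alpha_q\in(0,2\pi]$ and a range $[d^q_{\min},d^q_{\max}]$. A strategy $e=(q,s,u)$ consists of a type, a position and a unit vector. Its cone is
$$C(e)=\{v:(v-s)\cdot u\ge\|v-s\|\cos(\alpha_q/2)\}.$$
Let $R_{qj}$ be the set of points of $V_j$ that lie in the receiving cone of $o_j$ and whose distance from $o_j$ is in the range of type $q$. As in [1], $e$ delivers power $a_{qj}/(\|s-o_j\|+b_{qj})^2$ to $o_j$ if $s\in R_{qj}$ and $o_j\in C(e)$, and no power otherwise. Here $a_{qj}\ge0$ and $b_{qj}>0$.

### 3.2 Charging Utility Model

Powers add, and device $j$ saturates at a threshold $P^j_{th}>0$. Let $p_j(e)$ be the power delivered by $e$, divided by $P^j_{th}$ and capped at 1. The cap does not change any utility. Put
$$U(z)=\sum_{j=1}^n\min\{1,z_j\}.$$

### 3.3 Problem Formulation

HIPO asks for strategies $e_1,\dots,e_K$, with $N_s^q$ of type $q$, that maximize $U(\sum_ip(e_i))$. Repetitions are allowed, as in problem P1 of [1]. Denote the optimum by OPT.

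During the computation a charger may be *idle*, with vector 0. A charger inside an obstacle is idle. At the end, idle chargers are moved to $o_1$, which cannot lower the utility. Running times count real-RAM operations, including the solution of equations of constant degree. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(2nmK)$.

An instance is *$\ell$-weak* if $p_j(e)\le1/\ell$ for all $j$ and $e$. Every instance is 1-weak. For integers $1\le\ell\le K$, define
$$\rho(K,\ell)=\mathbb E\min\Big\{1,\frac{\mathrm{Bin}(K,\ell/K)}{\ell}\Big\},\qquad \rho_\ell=\mathbb E\min\Big\{1,\frac{\mathrm{Poisson}(\ell)}{\ell}\Big\}=1-\frac{\ell^\ell e^{-\ell}}{\ell!}.$$
In particular, $\rho(K,1)=1-(1-1/K)^K$.

**Theorem 3.1.** *For fixed $\ell\ge1$ and $\epsilon>0$, it is NP-hard to approximate $\ell$-weak HIPO within $\rho_\ell+\epsilon$, even with convex obstacles and identical devices. For $\ell=1$, this holds with a single charger type whose parameters depend only on $\epsilon$.*

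*Proof:* Consider $M$ sets divided into $Q$ groups. We must select $k_q$ sets from group $q$, and an element covered $t$ times is worth $\min\{1,t/\ell\}$. Approximating the best total value $X^*$ within $\rho_\ell+\epsilon/2$ is NP-hard in two cases:

- $\ell=Q=1$, by Feige [17]. Repeating a set is useless here.
- Any fixed $\ell$, with all $k_q=1$, by the proof of [8, Theorem 4]. Its completeness solution takes one set from each group, and its soundness bound applies to every selection of that size.

Assume $X^*\ge1/\ell$ and $\epsilon<1$. Put $K=\sum_qk_q$, $\zeta=\epsilon/4$, $N=\lceil\ell KM/\zeta\rceil$ and $D=10Q+3$.

*Construction.* Give each set in group $q$ a distinct *site* $(0,y)$ with $10q\le y\le10q+1$. Give each element $N$ devices at distinct points $(x,0)$ with $0<x\le1$. All these points are taken from a grid of polynomial size. Devices face upward, with receiving angle $\pi/2$ and threshold 1.

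Type $q$ has $k_q$ chargers, angle $\pi/2$, range $[10q-1,10q+3]$, $b=2D/\zeta$ and $a=b^2/\ell$. Every nonzero power then lies in $[(1-\zeta)/\ell,1/\ell]$.

Draw the line through a device and a site whenever the element belongs to the set. Each line contains exactly one device and one site. Choose a rational $\Delta\in(0,1)$ of polynomial bit length that is smaller than:

- the distance between any two parallel lines;
- the distance from any device or crossing point to any line not containing it;
- the sine of the angle between any two crossing lines.

From the open box $(-D-2,D+2)\times(0,D+2)$, remove the closed strip of horizontal half-width $w=\Delta^3/(8D)$ around each line. The remaining components are the obstacles. They are convex and polynomially many.

*Completeness.* Given a selection of value $X$, put chargers at its sites, facing downward. Their utility is at least $(1-\zeta)NX$.

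*Soundness.* Suppose a charger at $s$ charges a device $o$. The point of $os$ at distance $\Delta/2$ from $o$ lies in the box, and hence in a strip. By the choice of $\Delta$, the line of this strip contains $o$. Scaling about $o$ shows that $s$ is within $2wD/\Delta=\Delta^2/4$ of this line.

Suppose the charger serves at least two devices, and choose such a line for each. Two of these lines cannot be parallel, so they cross at a point $v$ with $\|s-v\|\le\Delta/2$. Every other chosen line is within $3\Delta/4$ of $v$, and so contains $v$.

If $v$ is not a site, the lines through $v$ have distinct sites, so the charger serves at most $M$ devices. If $v$ is a site of group $q$, the charger serves only devices of that site's set. Their distances from $s$ lie in $[10q-1,10q+3]$, so the charger has type $q$.

A placement of utility $Y$ therefore yields a selection of value at least $(Y-KM)/N\ge Y/N-\zeta X^*$. Hence ratio $r$ for HIPO gives ratio $r-2\zeta$ for the selection problem. □

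## 4 SOLUTION

The algorithm has three steps. We round the powers, build a procedure that nearly optimizes one charger on a track, and use it to solve and round a fractional problem. Throughout, $\eta\le1/10$ is the reciprocal of an integer, and $1/\eta=O(1/\epsilon)$.

### 4.1 Discretization

#### 4.1.1 Power Levels

Clip each $V_j$ to a square whose interior contains all obstacles and all points within range of a device. A rotational sweep [18] computes $V_j$ in $\tilde O(m)$ time as a union of $O(m)$ triangles and segments with a vertex at $o_j$. Its boundary is a plane graph with $O(m)$ straight edges.

Let $p^*$ be the largest value of any $p_j(e)$, and assume $p^*>0$. A nonempty $R_{qj}$ contains a point at distance $d^q_{\min}$ from $o_j$, so $p^*$ is computable in $O(Qnm)$ time.

Define levels $\lambda_k=p^*(1+\eta)^{-k}$ for $0\le k<L$, where $L$ is least with $\lambda_{L-1}\le\eta p^*/(nK)$. Put $\lambda_L=0$, and note that $L=\tilde O(1)$. Round each $p_j(e)$ down to the nearest level, obtaining $\tilde p_j(e)$. Let $U^*$ be the optimum for $\tilde p$.

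**Lemma 4.1.** *We have $U^*\ge p^*$ and $U^*\ge(1-2\eta)\mathrm{OPT}$.*

*Proof:* The first claim holds because $p^*$ is a level. Next,
$$p_j(e)\ge\tilde p_j(e)\ge(1-\eta)p_j(e)-\frac{\eta p^*}{nK}.\tag{1}$$
Summing over chargers and devices gives $U^*\ge(1-\eta)\mathrm{OPT}-\eta p^*$, and $p^*\le\mathrm{OPT}$. □

An *item* is a pair $(j,k)$ with $0\le k<L$, located at $o_j$. A strategy $e$ *covers* it if $p_j(e)\ge\lambda_k$. For $e=(q,s,u)$, this means that $o_j\in C(e)$ and $s\in R_{qjk}$, where $R_{qjk}$ is the intersection of $R_{qj}$ with a closed, possibly empty, disk centered at $o_j$.

#### 4.1.2 Tracks

For a type $q$ and a device $j$, consider the following curves:

- the edges of $\partial V_j$;
- the two segments in which $V_j$ meets the bounding rays of the receiving cone;
- the two range circles and the at most $L$ level circles around $o_j$.

Together they contain the boundary of every $R_{qjk}$.

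**Definition 4.1. Track:** A track of type $q$ is a pair $(j,\sigma)$, where $\sigma$ is one of these curves. A strategy $e=(q,s,u)$ *lies on* it if $s\in\sigma$ and $o_j\in C(e)$.

Each type has $O(nm)$ straight tracks and $O(nL)$ circular tracks.

**Lemma 4.2.** *If $\tilde p(e)\ne0$, some strategy $e'$ of the same type lies on a track and satisfies $\tilde p(e')\ge\tilde p(e)$ coordinatewise.*

*Proof:* Let $e=(q,s,u)$, and let $A$ be the intersection of the regions $R_{qjk}$ of the items it covers. This set is compact and contains $s$. Take the largest $t\ge0$ with $s'=s-tu\in A$, and put $e'=(q,s',u)$. For $v\in C(e)$,
$$(v-s')\cdot u\ge\|v-s\|\cos(\alpha_q/2)+t\ge\|v-s'\|\cos(\alpha_q/2).$$
Thus $C(e')\supseteq C(e)$, and $e'$ covers every item covered by $e$. Since $s'\in\partial A$, it is on the boundary of the region of some covered item $(j,k)$. So $e'$ lies on a track of device $j$. □

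The counting argument in the next lemma is standard in visibility problems; see [19].

**Lemma 4.3.** *After $\tilde O(n^2mh)$ preprocessing, for any track $(j,\sigma)$ and device $i$, we can obtain $\sigma\cap V_i$ as $O(h)$ intervals in $\tilde O(h)$ time if $\sigma$ is straight, and as $O(m)$ intervals in $\tilde O(m)$ time if it is circular.*

*Proof:* For a circle, intersect it with the pieces of $V_i$ and merge the results.

A straight $\sigma$ meets no obstacle. If its line contains $o_i$, then $\sigma\cap V_i$ is empty or all of $\sigma$. Otherwise, take a gap between consecutive components of $\sigma\cap V_i$. The triangle spanned by this gap and $o_i$ has an obstacle-free boundary, and its interior meets an obstacle. By connectedness it contains that obstacle. Different gaps give triangles with disjoint interiors, so there are at most $h$ components.

Each proper crossing of an edge $\sigma$ of $\partial V_j$ with an edge of $\partial V_i$ is an endpoint of such a component. The overlay of the two plane graphs therefore has size $O(mh)$, and plane sweep computes it in $\tilde O(mh)$ time [20, Chapter 2]. Do this for every pair $(j,i)$ and store the intervals. The two cone segments of $j$ are precomputed in the same way as circles. All these segments are independent of $q$. □

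### 4.2 Strategy Extraction on a Track

#### 4.2.1 Preliminaries

We use the following case of the deterministic construction of range-space approximations [21], [22]. Given a multiset $P$ of $N$ planar points and $\xi>0$, one can compute in $N\cdot\mathrm{poly}(1/\xi)$ time a submultiset $S$ of size $\mathrm{poly}(1/\xi)$ such that, for every cone $C$,
$$\left|\frac{|S\cap C|}{|S|}-\frac{|P\cap C|}{|P|}\right|\le\xi.$$
These results apply because a cone is a union or intersection of two half-planes. Hence the subsets cut from $r$ points can be listed in $r^{O(1)}$ time.

For a weighted set $I$ of total weight $w(I)>0$, round each weight down to a multiple of $\xi w(I)/(2|I|)$, replace each point by that many copies, and apply the result with $\xi/2$. In $|I|\,\mathrm{poly}(1/\xi)$ time we obtain a weighted *summary* of size $\mathrm{poly}(1/\xi)$. Its weight in any cone differs from that of $I$ by at most $\xi w(I)$.

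**Lemma 4.4.** *Given $r$ points, an angle $\alpha$, and an interval of a line or circle, one can list in $r^{O(1)}$ time cones of angle $\alpha$ with apex in the interval, such that the points in any such cone are all contained in one listed cone.*

*Proof:* Let $\theta_i(s)$ be the direction from $s$ to the $i$-th point. The subsets cut out by cones with apex $s$ depend only on which points equal $s$ and on the cyclic order, with ties, of the angles $\theta_i(s)\pm\alpha/2$. Each coincidence between two of these angles is a semialgebraic condition of constant complexity. So the order changes at $O(r^2)$ positions.

Take these positions and one position in each remaining subinterval. At each, list the at most $2r$ cones with a point on a bounding ray, and one arbitrary cone. Any closed cone can be rotated into one of these without losing a point, unless it contains no point other than its apex. □

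#### 4.2.2 Weighted Queries

Given nonnegative item weights, the *weight of a strategy* is the total weight of the items it covers.

**Lemma 4.5.** *Let $W$ be the largest weight of a strategy on a given track. We can find a strategy $e$ of the same type with weight at least $(1-\eta/2)W$, together with $\tilde p(e)$. This takes $\tilde O(nh)$ time for a straight track and $\tilde O(nm)$ time for a circular track.*

*Proof:* Let the track be $(j,\sigma)$. If $o_j\in\sigma$, optimize the orientation at that single position exactly, by sorting directions.

For $s\in\sigma\setminus\{o_j\}$, consider the two strategies at $s$ whose axes make angles $\pm\alpha_q/2$ with the direction of $o_j$. Call an item *active at $s$* if one of these two strategies covers it. Both lie on the track, so
$$\text{the total weight active at }s\text{ is at most }2W.\tag{2}$$
Any cone of angle $\alpha_q$ with apex $s$ that contains $o_j$ lies in the union of their two cones. Hence a strategy on the track at $s$ covers only active items. Conversely, any strategy of type $q$ at $s$ covers all active items in its cone.

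An item $(i,k)$ is active exactly when $s\in V_i$ and a semialgebraic condition of constant complexity holds. By Lemma 4.3, it is active on $O(h)$ disjoint intervals of a straight track, or $O(m)$ of a circular one. Let $N=O(nLh)$ or $O(nLm)$, respectively, bound the total number of intervals.

Their endpoints cut $\sigma\setminus\{o_j\}$ into $O(N)$ points and open intervals. Build a segment tree with these pieces as leaves, storing each activity interval at $O(\log N)$ nodes. For each leaf, the lists on its path to the root partition its active items.

Replace every list by a summary with $\xi=\eta/8$. This takes $\tilde O(N)$ time in total. The summaries on the path from a leaf contain $\tilde O(1)$ points altogether. By (2), they give the active weight in any cone with error at most $2\xi W$.

For each leaf, use Lemma 4.4 to maximize the summarized weight, and keep the best strategy over all leaves. If $W$ is attained away from $o_j$, this strategy has summarized weight at least $W-2\xi W$. Its true weight is therefore at least $W-4\xi W=(1-\eta/2)W$.

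Evaluate it and the strategy at $o_j$ exactly using Lemma 4.3, and return the better one. □

For Section 5 we also record a version of the candidate lists of [1].

**Corollary 4.1.** *In time polynomial in $n,m,K,1/\eta$, one can list sets $\Gamma_q$ such that every type-$q$ strategy $e$ has some $e'\in\Gamma_q$ with $\tilde p(e')\ge\tilde p(e)$.*

*Proof:* Cut each track curve into pieces on which membership in all regions $R_{qik}$ is constant. Apply Lemma 4.4 to each piece and all devices, include the idle strategy, and use Lemma 4.2. □

### 4.3 Problem Reformulation

We now let each charger choose a distribution over strategies, and maximize $U(\sum_i\mathbb E\,\tilde p(e_i))$. Put
$$\delta=\eta^2,\qquad\beta=1-\delta,\qquad T=\eta^{-3}.$$
Let $\psi(0)=0$. Let $\psi'$ equal 1 on $[0,1]$, decrease linearly to 0 on $[1,1+\eta]$, and vanish afterward. Then $\psi$ is concave and nondecreasing, $\psi'$ is $(1/\eta)$-Lipschitz, and
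$$\min\{1,x\}\le\psi(x)\le(1+\eta)\min\{1,x\}.$$

Write $\Phi(z)=\sum_j\psi(z_j)$. The *gain* of $e$ at $z$ is $\Phi(z+\delta\tilde p(e))-\Phi(z)$. By telescoping, it equals the weight of $e$ under the item weights
$$w_{jk}=\psi(z_j+\delta\lambda_k)-\psi(z_j+\delta\lambda_{k+1})\ge0.$$
A *query* applies Lemma 4.5 with the current weights.

**Algorithm 1: Fractional Strategy Selection**

1. Set $z=z^0=0$. For $t=1,\dots,T$, perform Steps 2–4.
2. Replace $z$ by $\beta z$, and mark all chargers unassigned.
3. For each type $q$, set $\theta=\delta np^*$. While $\theta\ge\eta\delta p^*/K$ and type $q$ has an unassigned charger, make the following *pass*.
   - Visit every track of type $q$. While an unassigned charger $i$ of this type remains and a query on the track returns $e$ with gain at least $(1-\eta/2)^2\theta$, set $e_i^t=e$, mark $i$ assigned, and add $\delta\tilde p(e)$ to $z$.
   - Replace $\theta$ by $(1-\eta/2)\theta$.
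4. Make $e_i^t$ idle for each unassigned charger $i$. Record $z^t=z$.
5. Choose $t$ maximizing $\Phi(z^t)$. Charger $i$ takes $e_i^r$ with probability $\delta\beta^{t-r}$ for $1\le r\le t$, and is otherwise idle.

The expected total vector of the output is exactly $z^t$.

**Lemma 4.6.** *For all $x,y\ge0$,*
$$\psi(x+\delta y)-\psi(x)\ge\psi(x)-\psi(\beta x)+\delta\big[\min\{1,y\}-(1+7\eta)\psi(x)\big].$$

*Proof:* We may assume $y\le1$. If $x\le\beta$, all arguments of $\psi$ lie in $[0,1]$, where $\psi$ is the identity, and the claim is immediate.

If $x>\beta$, then $(1+7\eta)\psi(x)\ge(1+7\eta)(1-\eta^2)\ge1+6\eta$. Put $g=\psi'(x+\delta)$. By concavity, the left side is at least $\delta yg$, and $\psi(x)-\psi(\beta x)\le\delta x\psi'(\beta x)$. It thus suffices to prove
$$y(1-g)+x\psi'(\beta x)\le1+6\eta.$$
If $\beta x\ge1+\eta$, the second term vanishes. Otherwise $x\le1+2\eta$, and $\psi'(\beta x)\le g+\delta(1+x)/\eta\le g+3\eta$. The sum is then at most $1-g+(1+2\eta)(g+3\eta)\le1+6\eta$. □

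**Lemma 4.7.** *The vector chosen by Algorithm 1 satisfies $U(z^t)\ge(1-11\eta)U^*$.*

*Proof:* During Step 3, $z$ increases, so gains can only decrease. We claim that at the start of each pass all gains of the current type are at most $\theta$. This holds for the initial $\theta$. A rejected query shows, by Lemma 4.5, that all gains on its track are below $(1-\eta/2)\theta$. If chargers remain after the pass, every track has had a rejected query, and Lemma 4.2 gives the claim for the next value of $\theta$.

Thus an assigned charger gains at least $1-\eta$ times the best gain then available to its type. If a charger stays idle, the best gain of its type is below $\eta\delta p^*/K$.

Let $e_1^*,\dots,e_K^*$ be optimal for $\tilde p$, and put $y=\sum_i\tilde p(e_i^*)$. Compare charger $i$ with $e_i^*$ and sum over $i$. Concavity and $p^*\le U^*$ give, for every round $t$,
$$\Phi(z^t)-\Phi(\beta z^{t-1})\ge(1-\eta)\big[\Phi(z^t+\delta y)-\Phi(z^t)\big]-\eta\delta U^*.\tag{3}$$

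Let $M=\max_t\Phi(z^t)$ and $D_t=\Phi(z^t)-\Phi(\beta z^t)$. Then $D_0=0$ and $0\le D_t\le\delta M$. The left sides of (3) sum to
$$\Phi(z^T)+\sum_{t=0}^{T-1}D_t\le M+\sum_{t=1}^TD_t.$$
By Lemma 4.6, each bracket in (3) is at least $D_t+\delta[U^*-(1+7\eta)M]$. Consequently,
$$M+\eta\sum_{t=1}^TD_t\ge\delta T\big[(1-2\eta)U^*-(1+6\eta)M\big].$$
Since $\delta T=1/\eta$, we obtain $(1+8\eta)M\ge(1-2\eta)U^*$. The chosen vector has utility at least $M/(1+\eta)\ge(1-11\eta)U^*$. □

The rounding step adapts the comparison used in [7], [8].

**Lemma 4.8.** *Let $1\le\ell\le K$. Given $K$ distributions, each on at most $T+1$ vectors in $[0,1/\ell]^n$, let $z$ be the sum of their means. In $O(Kn(\ell+T))$ time we can deterministically choose one vector from each so that their sum has utility at least $\rho(K,\ell)U(z)$. Moreover,*
$$\rho(K,\ell)\ge\rho_\ell\ge1-\frac1{2\sqrt\ell}.$$

*Proof:* For $x\in[0,1/\ell]^K$, take independent Bernoulli variables $\xi_i$ with means $\ell x_i$, and put
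$$B(x)=\mathbb E\min\Big\{1,\sum_i\xi_i/\ell\Big\}.$$
Jensen's inequality gives $B(x)\le\min\{1,\sum_ix_i\}$.

Hoeffding [23, Theorem 3] proved that, among sums of $K$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of every concave function. Hence $B(x)\ge G(\sum_ix_i)$, where
$$G(a)=\mathbb E\min\{1,\mathrm{Bin}(K,\ell a/K)/\ell\},\qquad0\le a\le K/\ell.$$
As the Bernstein polynomial of a concave nondecreasing sequence, $G$ is concave and nondecreasing. Also $G(0)=0$ and $G(1)=\rho(K,\ell)$. Therefore
$$B(x)\ge\rho(K,\ell)\min\Big\{1,\sum_ix_i\Big\}.\tag{4}$$

Apply $B$ to the $K$ means at each device, and sum over devices. This potential starts at no less than $\rho(K,\ell)U(z)$, and it is affine in each charger's mean vector. We can therefore replace the means, one at a time, by vectors in their supports without decreasing it. At the end, the potential is at most the utility.

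The coefficient of $x_i$ in $B$ is $\Pr[\sum_{i'\ne i}\xi_{i'}<\ell]$. Maintaining prefix and suffix distributions truncated at $\ell$ gives each coefficient in $O(\ell)$ time. This proves the time bound.

Finally, apply (4) in dimension $K'\ge K$ to $(1/K,\dots,1/K,0,\dots,0)$, with $K$ nonzero entries. It gives $\rho(K,\ell)\ge\rho(K',\ell)$, and the right side tends to $\rho_\ell$. Also $1-\rho_\ell=\mathbb E|\mathrm{Poisson}(\ell)-\ell|/(2\ell)\le1/(2\sqrt\ell)$. □

**Theorem 4.1.** *Let $0<\epsilon<1$ and $1\le\ell\le N_s$. On $\ell$-weak instances, HIPO has a deterministic algorithm with approximation ratio $\rho(N_s,\ell)-\epsilon\ge\rho_\ell-\epsilon$ and running time*
$$\tilde O\big(QN_o^2\,mh+N_sN_o\,m\big),\qquad m=N_hc+1,\quad h=N_h+1.$$
*In particular, it achieves ratio $1-(1-1/N_s)^{N_s}-\epsilon$ on every instance.*

*Proof:* Take $\eta=1/\lceil26/\epsilon\rceil$. Run Algorithm 1, and apply Lemma 4.8 with $\ell'=\min\{\ell,\lceil\epsilon^{-2}\rceil\}$. Either $\ell'=\ell$ or $\rho(K,\ell')\ge1-\epsilon/2$. By Lemmas 4.1 and 4.7, the ratio is at least
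$$\rho(K,\ell')(1-11\eta)(1-2\eta)\ge\rho(K,\ell)-\epsilon.$$

There are $\tilde O(1)$ rounds, each with $\tilde O(1)$ passes per type. A pass has at most one rejected query per track. By Lemma 4.5, these queries cost
$$O(nm)\cdot\tilde O(nh)+O(nL)\cdot\tilde O(nm)=\tilde O(n^2mh).$$
A round has at most $K$ accepted queries, each costing $\tilde O(nm)$. Preprocessing and rounding fit within the same bound. □

Since $(1-1/K)^K\le e^{-1-1/(2K)}\le1/e-1/(9K)$, taking $\epsilon=1/(18K)$ also gives ratio at least $1-1/e+1/(18K)$ on every instance, in time polynomial in $n$, $m$ and $K$.

## 5 APPROXIMATION SCHEME FOR LOCALLY COVERABLE INSTANCES

The hard instances of Theorem 3.1 can be charged only through narrow channels. We now show that a local condition excluding such instances allows ratio $1-\epsilon$. Assume $D=\max_qd^q_{\max}>0$, and let $p^{\max}_{qj}$ be the largest $p_j(e)$ over strategies of type $q$.

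**Definition 5.1. Local cover number:** This is the least $\tau\ge1$ with the following property. For every type $q$ and every axis-parallel $D\times D$ square, some multiset $Z$ of at most $\tau$ type-$q$ strategies satisfies $\sum_{e\in Z}p_j(e)\ge p^{\max}_{qj}$ for all devices $j$ in the square.

One strategy per device always suffices, so $\tau\le n$. The definition does not require $Z$ to saturate the devices or to respect the budgets.

**Lemma 5.1.** *Suppose that every nonempty $R_{qj}$ contains a disk of radius $r_0D$, that $\alpha_q\ge\alpha_0$, and that $\big((d^q_{\max}+b_{qj})/(d^q_{\min}+b_{qj})\big)^2\le\kappa$ for all $q,j$. Then $\tau=O(\kappa/(r_0^2\alpha_0))$.*

*Proof:* Put a grid of spacing $r_0D$ on the concentric $3D\times3D$ square. It meets every relevant nonempty $R_{qj}$. At each grid point use $\lceil2\pi/\alpha_0\rceil$ orientations whose cones cover all directions, and repeat each strategy $\lceil\kappa\rceil$ times. Each device with $R_{qj}\ne\emptyset$ then receives at least $\lceil\kappa\rceil$ contributions of at least $p^{\max}_{qj}/\kappa$. □

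The lemma does not restrict the thresholds, the density of devices, or the number of obstacles. Without obstacles, its hypotheses hold for any fixed finite catalog of hardware with positive angles and $d^q_{\min}<d^q_{\max}$.

**Theorem 5.1.** *Given $0<\epsilon<1$ and an upper bound $\tau_0$ on the local cover number, HIPO has a deterministic $(1-\epsilon)$-approximation running in time $(2nmK/\epsilon)^{O(Q\tau_0/\epsilon^5)}$.*

*Proof:* Put $\nu=\lceil17/\epsilon\rceil$, $\eta=1/\nu$, $\ell=\nu^2$ and $H=8\nu^5\tau_0$. We work with $\tilde p$ and the lists $\Gamma_q$ of Corollary 4.1.

*Decomposition.* Tile the plane by half-open $D\times D$ squares. For $a\in\{0,\dots,\nu-1\}$, discard the devices in rows and columns whose index is $2a$ or $2a+1$ modulo $2\nu$. Each device is discarded for at most two values of $a$. So for some $a$, an optimal solution retains utility at least $(1-2\eta)U^*$. We try every $a$.

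The remaining devices form at most $n$ nonempty *blocks*, each of at most $4\nu^2$ squares. Devices in different blocks are more than $2D$ apart, so no charger reaches two blocks. Suppose we can approximate the optimum of each block for every budget vector $(K_1,\dots,K_Q)$ with $K_q\le N_s^q$. Dynamic programming over the at most $(K+1)^Q$ budget vectors then combines the blocks with the same ratio.

*Algorithm for a block.* Enumerate every *core*, consisting of at most $\min\{H,K_q\}$ strategies from $\Gamma_q$ for each $q$. Let $v$ be the total vector of the core, with coordinates capped at 1. Form a residual problem on the devices of the block as follows.

- The remaining chargers of type $q$ choose from $\Gamma_q$, with every coordinate of $\tilde p(e)$ capped at $1/\ell$.
- There are $\ell$ dummy chargers, each with the single nonidle vector $v/\ell$.

The value of a residual solution is at most the true utility of its real chargers together with the core.

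Algorithm 1 and Lemma 4.7 apply to explicit lists without change. Treat each vector as its own track, omit types without chargers, and let $p^*$ be the largest entry. By Lemma 4.8, we solve the residual problem within $(1-11\eta)(1-\eta/2)\ge1-12\eta$. Keep the best result over all cores.

*Existence of a good core.* Let $X$ be an optimal solution for the block, chosen from the lists. Call type $q$ *large* if $K_q>H$. Put all chargers of $X$ of the other types into the core.

For a large type $q$, take the multiset $Z$ of Definition 5.1 for each square of the block. Suppose some type-$q$ strategy has $\tilde p_j(e)>1/\ell$, where $j$ lies in that square. By (1), together with $|Z|\le\tau\le n$, $p^*\le1$ and $K>H\ge\ell$,
$$\sum_{e\in Z}\tilde p_j(e)\ge\frac{1-\eta}{\ell}-\frac\eta K\ge\frac1{2\ell}.$$
Add $2\ell$ copies of each of these multisets to the core, replacing their strategies by dominating members of $\Gamma_q$. This uses at most $8\nu^4\tau_0=\eta H<\eta K_q$ chargers. It saturates every device to which type $q$ can contribute more than $1/\ell$.

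Fill the remaining budget of each large type with a uniformly random subset of that type's chargers in $X$. Each is retained with probability at least $1-\eta$.

Devices saturated by the core have utility 1. At any other device, capping the contributions of large types has no effect. If $X$ gives this device a total $x>0$ and the retained chargers give $x'\le x$, then
$$\min\{1,x'\}\ge(x'/x)\min\{1,x\},\qquad\mathbb E\,x'\ge(1-\eta)x.$$
So the residual optimum for this core is at least $1-\eta$ times the utility of $X$.

Including Lemma 4.1, the overall ratio is at least
$$(1-2\eta)^2(1-\eta)(1-12\eta)\ge1-17\eta\ge1-\epsilon.$$
Enumerating the cores, each of size at most $QH$, gives the stated time bound. □

## 6 DISCUSSION

**Role of the local cover number.** Theorem 3.1 holds with $Q=1$ and fixed hardware. Thus, unless P = NP, the bound on $\tau$ cannot be dropped from Theorem 5.1. In those instances it is the obstacles that cause the gap between $1-1/e$ and $1$: without them, Lemma 5.1 applies.

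**Running time.** Our dependence on $1/\epsilon$ is a larger polynomial than in [1]. However, the single choice $\epsilon=0.1$ in Theorem 4.1 already gives a ratio above $0.53$, which exceeds the guarantee of [1] for every $\epsilon$. The improvements are asymptotic, and we report no experiments. We prove no lower bound on the running time, and whether a subquadratic dependence on $N_o$ is possible remains open.

## 7 CONCLUSION

We determined the polynomial-time approximation threshold of $\ell$-weak HIPO with polygonal obstacles, assuming P ≠ NP. It equals $1-\ell^\ell e^{-\ell}/\ell!$ for each fixed $\ell$, and it is attained up to $\epsilon$ by a deterministic algorithm whose running time is near-quadratic in the number of devices. The main tool is an approximate search along tracks, which replaces the enumeration of candidate strategies. When the number of charger types and the local cover number are bounded, HIPO admits a polynomial-time approximation scheme.
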